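# On the zeros of DC, TC and stable spline priors for regularized LTI system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel for regularized system identification is designed to describe how an impulse response decays and varies. It also fixes a prior on the zeros of the system. In this paper, we determine the exact distribution of the number $N$ of non-minimum-phase zeros for two real, discrete-time Gaussian models: the diagonal/correlated (DC) kernel, including the tuned/correlated (TC) kernel, and a stable nominal model with exponentially modulated white multiplicative uncertainty. Given one auxiliary integer, each of $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ has the law of a sum of independent Bernoulli variables. The underlying result is a real-coefficient counterpart of a theorem of Peres and Virág. As the decay parameter $\lambda$ tends to 1, the TC prior is minimum phase with probability asymptotic to $\sqrt{(1-\lambda)/|\log(1-\lambda)|}$. In contrast, the second order stable spline prior is minimum phase with probability above $0.53$ for every decay rate.

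## 1 Introduction

In kernel-based identification of linear time-invariant (LTI) systems, the impulse response is modeled as a Gaussian process whose covariance is the kernel. The standard choices are the stable spline (SS) kernel [2] and the DC and TC kernels [3]. Chen [1] placed them in two general families. An amplitude modulated locally stationary (AMLS) kernel multiplies a stationary process by an envelope. A simulation induced (SI) kernel passes an uncertainty through a nominal model. Other work describes the frequency content of kernels [4], their integrability [5] and their Hilbert space norms [6].

Zeros do not appear in these descriptions, although a zero outside the unit circle rules out stable causal inversion and limits feedback performance. This suggests a question that, to our knowledge, has not been asked: *how many non-minimum-phase zeros does a kernel put into the prior, and how likely is it that there are none?*

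The SI realization of the DC kernel in [1] turns this into a question about Gaussian power series. For independent standard *complex* coefficients, Peres and Virág [7] proved that the number of zeros in $|\zeta|<r$ has the law of a sum of independent Bernoulli variables with means $r^2,r^4,\dots$. Mean counts and correlation functions are known for stationary complex coefficients [8,9]. Forrester and Ipsen [10] found the correlation functions for a deterministic constant term, and noted that they had no analogue of the product formula for the probability of no zeros.

Impulse responses are *real*, so their zeros form two interacting groups: real zeros and conjugate pairs. For independent real coefficients, the correlation functions are Pfaffians [11,12]. For the related real Ginibre matrices, Byun and Lee [13] recently obtained a finite-size determinant and cumulant asymptotics for disk counts. We know of no real counterpart of the Bernoulli decomposition of [7], even for independent coefficients.

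In this paper, we prove such a decomposition and extend it to the dependent coefficients of the DC kernel. For independent real coefficients, we also obtain the probability of no zeros up to a factor $1+o(1)$ as the disk fills the domain of convergence. We apply these results from the two perspectives of [1]. They reveal a difference between the standard kernels: under fast sampling, the DC prior is rarely minimum phase, while the SS prior is minimum phase more often than not.

Section 2 states the problem and Section 3 gives the main theorem. Sections 4 and 5 treat the machine learning and system theory perspectives. Section 6 is a case study of slow decay, and Section 7 concludes. The Appendix contains the proofs.

## 2 Zeros of an Impulse Response Drawn from a Kernel

### 2.1 The Kernels

We work in discrete time, $t=0,1,2,\dots$, with real-valued processes. The DC kernel is
$$k^{\rm DC}(t,t')=c\,\lambda^{(t+t')/2}\rho^{|t-t'|},\qquad c>0,\quad 0<\lambda<1,\quad |\rho|<1. \tag{1}$$
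The choice $\rho=\sqrt\lambda$ gives the TC kernel, and $\rho=0$ gives the diagonal kernel. The SS kernel is
$$k^{\rm SS}(t,t')=\frac c2e^{-\beta(t+t')-\beta\max\{t,t'\}}-\frac c6e^{-3\beta\max\{t,t'\}},\qquad c,\beta>0. \tag{2}$$
Throughout, $w(0),w(1),\dots$ are independent standard real Gaussian variables.

### 2.2 Problem Statement

Let $g$ be a Gaussian process with one of these kernels and zero mean, and let
$$G(z)=\sum_{t\ge0}g(t)z^{-t}.$$
Let $N$ be the number of zeros of $G$ in $|z|>1$, with multiplicity. We call $G$ *minimum phase* if it has no zero in $|z|\ge1$. For the DC kernel, there is almost surely no zero on $|z|=1$ (see the proof of Lemma A.1), so this event has probability $\mathbb P(N=0)$. Our goal is to find the law of $N$.

**Remark 2.1.** Starting the impulse response at $t=1$ only rescales (1) or (2) and adds a delay. It does not change the law of $N$.

## 3 A Real Gaussian Power Series

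### 3.1 The Exact Law

Consider
$$f(\zeta)=\xi+\sum_{t\ge1}w(t)\zeta^t, \tag{3}$$
where $\xi$ is independent of $w(1),w(2),\dots$. In this section, $N$ is the number of zeros of $f$ in $|\zeta|<\sqrt\lambda$.

For $n=0,1,\dots$, let $\mathbb P_n$ be the law under which $\xi$ has density
$$\frac{x^{2n}e^{-x^2/2}}{(2n-1)!!\,\sqrt{2\pi}}. \tag{4}$$
Thus under $\mathbb P_0$ all coefficients are independent standard Gaussians.

Put $\eta_j=\binom{2j}{j}4^{-j}$. For fixed $n$, and for $j\ge0$ and $k\ge1$, define
$$x_j=2n+2j+1,\qquad y_0=0,\quad y_k=2n+2k,\qquad \gamma_0=\frac1{\eta_n},\quad \gamma_k=\frac{k\,\eta_k}{n+k}.$$
Finally, define the infinite matrices
$$(L_n)_{jk}=\sqrt{\frac2\pi\,x_j\eta_j\gamma_k}\;\frac{\lambda^{(x_j+y_k)/4}}{y_k-x_j}\quad(j,k\ge0),\qquad K_n=L_nL_n^T. \tag{5}$$

**Theorem 3.1.** *Let $0<\lambda<1$ and $n\ge0$. The matrix $K_n$ is positive semidefinite and of trace class, with eigenvalues $\mu_{n,i}\in[0,1)$. For $0\le s\le1$,*
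$$\mathbb E_n\,s^{\lceil N/2\rceil}=\det\big(I-(1-s)K_n\big), \tag{6}$$
$$\mathbb E_n\,s^{\lfloor N/2\rfloor}=\det\big(I-(1-s)\lambda^{2n+1}K_0\big). \tag{7}$$
*Hence $\lceil N/2\rceil$ has the law of a sum of independent Bernoulli variables with means $\mu_{n,i}$. The same holds for $\lfloor N/2\rfloor$, with means $\lambda^{2n+1}\mu_{0,i}$.*

The two formulas determine the law of $N$, because
$$\{N\le2k\}=\{\lceil N/2\rceil\le k\},\qquad \{N\le2k+1\}=\{\lfloor N/2\rfloor\le k\}.$$
The probability of no zeros also has elementary bounds.

**Corollary 3.1.** *The probability $h_n=\mathbb P_n(N=0)=\det(I-K_n)$ satisfies*
$$(1-\lambda^{n+1/2})\prod_{j\ge1}\big(1-\lambda^{2n+2j+1/2}\big)\le h_n\le\prod_{j\ge0}\big(1-\lambda^{2n+2j+1}\big). \tag{8}$$

### 3.2 An Operator Form

For $n=0$, the determinant has a short description. On $L^2$ of the standard Gaussian measure, let $\mathcal S$ be multiplication by $\operatorname{sgn}x$, and let $\mathcal M$ be the Mehler operator
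$$(\mathcal M\psi)(x)=\mathbb E\,\psi\big(\sqrt\lambda\,x+\sqrt{1-\lambda}\,w(0)\big).$$

**Proposition 3.1.** *The nonzero eigenvalues of $\mathcal M^{1/2}\mathcal S\mathcal M^{1/2}$ are the nonzero numbers $\pm\sqrt{\mu_{0,i}}$. In particular,*
$$\mathbb P_0(N=0)=\det(I-\mathcal S\mathcal M). \tag{9}$$

Formula (9) is the real counterpart of the product $\prod_{k\ge1}(1-\lambda^k)$ in [7].

**Remark 3.1.** The proof builds on known ideas. Approximating a Gaussian series by a random all-pass function is due to Krishnapur [14]. The Jacobian of the reflection coefficients appears in [15]. Volumes of sets of stable polynomials, and their Pfaffian form, were studied in [16–18]. Separating alternate points also simplifies the singular values of real symmetric ensembles [19].

The additional step here is to weight *pairs* of roots so that they count $\lceil N/2\rceil$ or $\lfloor N/2\rfloor$. Both counts then lead to Cauchy matrices with interlacing nodes. The classical orthogonality of such matrices makes the eigenvalues real.

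## 4 A Machine Learning Perspective

The DC and SS kernels are both AMLS kernels with an exponential envelope [1]. They differ in the stationary factor, and we now examine how this factor affects the zeros.

### 4.1 The DC Kernel

**Theorem 4.1.** *Let $g$ be a zero mean Gaussian process with the DC kernel (1). Then $\mathbb P(N=k)=\sum_{n\ge0}\pi_n\mathbb P_n(N=k)$ for all $k$, where*
$$\pi_n=\sqrt{1-\rho^2}\;\eta_n\,\rho^{2n}. \tag{10}$$
*In particular,*
$$\mathbb P(G\text{ is minimum phase})=\sqrt{1-\rho^2}\sum_{n\ge0}\eta_n\rho^{2n}\det(I-K_n). \tag{11}$$
*Moreover, with $\theta=\sqrt{(1-\rho^2)/(1-\rho^2\lambda^2)}$,*
$$\mathbb EN=\frac{4\theta\lambda}{\pi(1-\lambda)}\arctan\sqrt\lambda+\frac2\pi\arctan\big(\theta\sqrt\lambda\big). \tag{12}$$

The two factors of the AMLS kernel thus have separate roles. The envelope determines the matrices $K_n$, and the stationary factor determines only the weights $\pi_n$.

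**Example 4.1.** For the TC kernel, $\theta=(1+\lambda+\lambda^2)^{-1/2}$. Formula (12) gives $\mathbb EN\approx5.6$ at $\lambda=0.9$ and $\mathbb EN\approx57.6$ at $\lambda=0.99$. At $\lambda=0.9$, inserting (8) into (11) places the minimum phase probability between $0.13$ and $0.19$.

### 4.2 The SS Kernel

For the SS kernel, we do not have the exact law. We prove a bound that is uniform in the hyper-parameters. Let $\bar\Phi$ be the standard Gaussian upper tail function.

**Proposition 4.1.** *Let $g$ be a zero mean Gaussian process with the SS kernel (2). For all $c,\beta>0$,*
$$\mathbb P(G\text{ is minimum phase})\ge2\bar\Phi\Big(\frac43\sqrt{\frac{2}{3\pi}}\Big)>0.53 .$$

## 5 A System Theory Perspective

### 5.1 The Initial State

In [1], the DC kernel is realized as the SI kernel of
$$\begin{aligned}x(t+1)&=\sqrt\lambda\,\big(\rho x(t)+b(t)w(t)\big),\\ g(t)&=\sqrt{1-\rho^2}\,\big(\rho x(t)+b(t)w(t)\big).\end{aligned} \tag{13}$$
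Here $b(t)=\sqrt c\,\lambda^{t/2}$, the state $x(0)\sim\mathcal N(0,Q)$ is independent of $w$, and $Q=c/(1-\rho^2)$. The variance $Q$ can instead be left free.

**Proposition 5.1.** *For the model (13) with any $Q\ge0$, the conclusions of Theorem 4.1 hold with $\rho^2$ replaced by $\rho^2Q/(c+\rho^2Q)$.*

By (8), $h_n\to1$ as $n\to\infty$. So for $\rho\ne0$, the minimum phase probability is continuous in $Q$, equals $h_0$ at $Q=0$, and tends to 1 as $Q\to\infty$. A designer can therefore obtain any value in $[h_0,1)$ without changing the nominal pole or the uncertainty.

### 5.2 Multiplicative Uncertainty

Next consider the configuration from which SI kernels are derived, with zero initial state and the impulsive input retained:
$$G(z)=G^0(z)\big(1+G_\Delta(z)\big),\qquad G_\Delta(z)=\sigma\sum_{t\ge0}\lambda^{t/2}w(t)z^{-t}. \tag{14}$$
Here $G^0$ is any nonzero, proper, stable rational model, and $\sigma>0$. Let $N_\Delta$ be the number of zeros of $G$ in $|z|>1$ minus the corresponding number for $G^0$.

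**Proposition 5.2.** *For the model (14) and all $k$,*
$$\mathbb P(N_\Delta=k)=e^{-1/(2\sigma^2)}\sum_{n\ge0}\frac{(2\sigma^2)^{-n}}{n!}\,\mathbb P_n(N=k).$$

The case $k=0$ gives the exact probability that the uncertainty creates no new non-minimum-phase zero. The small gain condition $\|G_\Delta\|_\infty<1$ is only sufficient for this event.

## 6 A Case Study: Slow Decay and Fast Sampling

In this section, $\varepsilon=\log(1/\lambda)\to0$. The notation $\sim$ between two functions means that their ratio tends to 1.

### 6.1 The Machine Learning Perspective

Sampling a fixed continuous-time DC kernel with a shrinking period gives (1) with $\lambda\to1$ and $\rho^2=\lambda^a$, for a fixed $a>0$. The TC kernel has $a=1$.

**Theorem 6.1.** *Consider the DC kernel with $\rho^2=\lambda^a$, where $a>0$ is fixed, and let $\lambda\to1$.*

*(a) The variable $\varepsilon N$ converges in distribution to $\exp(-Z^2/a)$, where $Z$ is standard Gaussian.*

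*(b) The minimum phase probability satisfies*
$$\mathbb P(N=0)\sim\Gamma(a/2)\sqrt{\frac{a}{2\pi\log(1/\varepsilon)}}\;(2\varepsilon)^{a/2}.$$
*For the TC kernel, the right side is $\sqrt{\varepsilon/\log(1/\varepsilon)}$.*

Without correlation, the probability is exponentially small. It is then the probability that the series with independent standard real coefficients has no zero in $|\zeta|<\sqrt\lambda$.

**Theorem 6.2.** *For the diagonal kernel ($\rho=0$), as $\lambda\to1$,*
$$\mathbb P(N=0)\sim C_*\exp\Big(-\frac{\pi^2}{12\varepsilon}\Big),\qquad C_*=\sqrt2\,\exp\Big(-\sum_{k\ge1}\frac{d_k}k\Big),$$
*where*
$$d_k=\frac14-\frac1{2\pi}\sum_{j=1}^k\frac1{\sqrt{(2j-1)(2k-2j+1)}} .$$

Numerically, $C_*\approx1.11$.

### 6.2 The System Theory Perspective

For (14), let $v=\mathbb E\|G_\Delta\|_2^2=\sigma^2/(1-\lambda)$ be the mean energy of the uncertainty.

**Proposition 6.1.** *If $\lambda\to1$ and $\sigma$ varies so that $1/v-\log(1/\varepsilon)\to\tau\in\mathbb R$, then*
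$$\mathbb P(N_\Delta=0)\to\exp(-e^{-\tau}/2).$$

### 6.3 Findings

The four kernels below all have an exponential envelope, yet their minimum phase probabilities differ greatly as the decay slows.

| Kernel | Minimum phase probability |
|---|---|
| Diagonal | $\sim C_*e^{-\pi^2/(12\varepsilon)}$ |
| DC with $\rho^2=\lambda^a$ | of order $\varepsilon^{a/2}/\sqrt{\log(1/\varepsilon)}$ |
| TC | $\sim\sqrt{\varepsilon/\log(1/\varepsilon)}$ |
| SS | above $0.53$ for every decay rate |

For the TC kernel, the mean number of non-minimum-phase zeros is asymptotic to $1/(\sqrt3\,\varepsilon)$. For multiplicative uncertainty, new zeros appear once the mean energy is about $1/\log(1/\varepsilon)$, a level that tends to zero.

## 7 Conclusion

We have found the law of the number of non-minimum-phase zeros for the DC kernel and for exponentially modulated white multiplicative uncertainty. There are two lessons for kernel design.

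- **Machine learning perspective.** The stationary factor strongly affects the zeros. Under fast sampling, the DC and TC priors give vanishing weight to minimum phase systems, and the SS prior does not.
- **System theory perspective.** In the SI realization of the DC kernel with $\rho\neq0$, the initial state variance can be chosen to raise the minimum phase probability to any level below 1.

These results concern discrete-time priors, not posterior distributions or regularized estimates. The exact law for the SS kernel remains open.

## Appendix

Throughout, $r=\sqrt\lambda$, and a root is called *inner* if it lies in $|\zeta|<r$. We use the standard facts $\eta_j\sim(\pi j)^{-1/2}$ and $\eta_j\le(\pi j)^{-1/2}$.

### Proof of Theorem 3.1

Fix $n$. Let $\mathcal D_M$ be the set of real monic polynomials of degree $M$ with all roots in the open unit disk, equipped with Lebesgue measure on the coefficients. Draw $p\in\mathcal D_M$ with density proportional to $p(0)^{2n}$, and let $N_M$ be its number of inner roots.

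We first show that $N_M$ approximates $N$, and then compute its law for even $M$.

**Lemma A.1.** *As $M\to\infty$, $N_M$ converges in distribution to $N$ under $\mathbb P_n$.*

*Proof.* Write $p_i^*(\zeta)=\zeta^ip_i(1/\zeta)$. By the Schur–Cohn test, the recursion
$$p_0=1,\qquad p_i=\zeta p_{i-1}+\kappa_ip_{i-1}^*$$
maps $(\kappa_1,\dots,\kappa_M)\in(-1,1)^M$ bijectively to $p=p_M\in\mathcal D_M$, and $p(0)=\kappa_M$.

Step $i$ appends the coefficient $\kappa_i$ and multiplies the other $i-1$ coefficients by $I+\kappa_i\Pi$, where $\Pi$ reverses their order. Its Jacobian is therefore
$$(1+\kappa_i)^{\lceil(i-1)/2\rceil}(1-\kappa_i)^{\lfloor(i-1)/2\rfloor}.$$
So the $\kappa_i$ are independent, with densities proportional to these factors, except that $\kappa_M$ has the extra factor $\kappa_M^{2n}$. These densities give $\mathbb E\kappa_i^2\le(2n+1)/(i+1)$. They also show that, for fixed $t$,
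$$\sqrt M\,(\kappa_M,\kappa_{M-1},\dots,\kappa_{M-t})\Rightarrow(\xi,w(1),\dots,w(t)),$$
where $\xi$ has density (4).

Let $\varphi_i=p_i/p_i^*$ and $\kappa_0=1$, and let $\|\cdot\|$ be the supremum norm on $|\zeta|\le r$. Then $\|\varphi_i\|\le1$ and
$$\varphi_i=\frac{\kappa_i+\zeta\varphi_{i-1}}{1+\kappa_i\zeta\varphi_{i-1}}=\kappa_i+\zeta\varphi_{i-1}-\kappa_i\zeta\varphi_{i-1}\varphi_i .$$
The first expression gives $\|\varphi_i\|\le|\kappa_i|+r\|\varphi_{i-1}\|$, so $\mathbb E\|\varphi_i\|^2=O(1/(i+1))$. Iterating the second and using the Cauchy–Schwarz inequality gives
$$\mathbb E\Big\|\varphi_M-\sum_{t=0}^M\kappa_{M-t}\zeta^t\Big\|\le\sum_{t=0}^{M-1}r^t\,\mathbb E\big(|\kappa_{M-t}|\,\|\varphi_{M-t-1}\|\big)=O(1/M).$$
Also $\sqrt M\,\mathbb E|\kappa_{M-t}|\le\sqrt{(2n+1)(t+1)}$, so the tails of the rescaled series are small uniformly in $M$. Hence $\sqrt M\varphi_M\Rightarrow f$ in the norm $\|\cdot\|$.

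Given $w(1),w(2),\dots$, the function $f-\xi$ is almost surely real at only finitely many points of $|\zeta|=r$. Since $\xi$ has a density, $f$ almost surely has no zero on that circle. By Rouché's theorem, the zero count is almost surely continuous at $f$. As $\varphi_M$ and $p$ have the same inner zeros, the lemma follows. ◇

Now let $M=2m$. For $0\le j<m$ and $1\le k\le m$, define
$$\Omega^-_{jk}(r)=\frac{4r^{x_j+y_k}}{x_j(y_k-x_j)},\qquad \Omega^+_{jk}(r)=\frac{4r^{x_j}}{y_k}\Big(\frac{r^{y_k}}{y_k-x_j}+\frac1{x_j}\Big).$$
At $r=1$ the two matrices coincide, and we call this matrix $\Omega$. Put $N^+=\lceil N_{2m}/2\rceil$ and $N^-=\lfloor N_{2m}/2\rfloor$.

**Lemma A.2.** *For $0\le s\le1$,*
$$\mathbb E\,s^{N^\pm}=\frac{\det\big(\Omega-(1-s)\Omega^\pm(r)\big)}{\det\Omega}.$$

*Proof.* For $q\in\mathcal D_2$ with roots $\zeta_1,\zeta_2$, let $W^+(q)=s$ if at least one root is inner, and let $W^-(q)=s$ if both are inner. Otherwise the weights equal 1. For $W=W^\pm$, define the skew-symmetric matrix
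$$\omega_{ab}=\int_{\mathcal D_2}W(q)\,q(0)^{2n}\,\frac{\zeta_1^a\zeta_2^b-\zeta_2^a\zeta_1^b}{\zeta_2-\zeta_1}\,dq,\qquad0\le a,b<2m .$$

*Step 1: the Pfaffian as an integral.* Let $q_i$ have roots $\zeta_{2i-1},\zeta_{2i}$. Expanding the Pfaffian and the Vandermonde determinant over permutations gives
$$m!\operatorname{Pf}\omega=\int_{\mathcal D_2^m}J\prod_{i=1}^mW(q_i)\,q_i(0)^{2n}\,dq_i,$$
where
$$J=\frac{\prod_{a<b}(\zeta_b-\zeta_a)}{\prod_i(\zeta_{2i}-\zeta_{2i-1})}=\prod_{i<l}\operatorname{Res}(q_i,q_l).$$
By Sylvester's formula for the resultant, $|J|$ is the Jacobian of the map $(q_1,\dots,q_m)\mapsto p=q_1\cdots q_m$.

Almost every $p$ has simple roots. Its preimages are then the $m!$ orderings of the factorizations given by the perfect matchings of its real roots. A resultant of two real quadratics is negative exactly when both have real roots and the two pairs cross, that is, interlace. Therefore
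$$\operatorname{Pf}\omega=\int_{\mathcal D_{2m}}p(0)^{2n}\sum_{\text{matchings}}(-1)^{\text{crossings}}\prod_iW(q_i)\,dp .$$

*Step 2: the signed sum.* Suppose two neighboring real roots are both inner, or both not inner. Among the matchings in which they are not partners, exchanging their partners preserves the weight and changes the number of crossings by one. These matchings cancel. In the remaining ones, the two roots form a pair that crosses nothing, so we can remove it and repeat.

The real roots form three consecutive blocks: not inner, inner, not inner. The procedure leaves at most one root in each block, and hence zero or two roots in total. So a single matching survives, with sign $+1$. In it, every inner root, with at most one exception, is paired with another inner root. This includes the nonreal roots, since conjugates have equal modulus. The weight is therefore $s^{N^\pm}$, and
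$$\operatorname{Pf}\omega=\int_{\mathcal D_{2m}}s^{N^\pm}p(0)^{2n}\,dp. \tag{A.1}$$

*Step 3: the entries.* The substitution $(\zeta_1,\zeta_2)\mapsto(-\zeta_1,-\zeta_2)$ shows that $\omega_{ab}=0$ when $a+b$ is even. So, up to a fixed sign, $\operatorname{Pf}\omega=\det[\omega_{2j,2k-1}]$.

Write $x=x_j$, which is odd, and $y=y_k$, which is even. For real roots $u<u'$ we have $dq=(u'-u)\,du\,du'$. For roots $\zeta,\bar\zeta$ with $\operatorname{Im}\zeta>0$ we have $dq=4\operatorname{Im}\zeta\,dA(\zeta)$, where $dA$ is area measure. With $W$ omitted, the quadratics with two inner roots contribute
$$\iint_{[-r,r]^2}u^{x-1}u'^{\,y-1}\operatorname{sgn}(u'-u)\,du\,du'+4\int_0^r\!\!\int_0^\pi u^{x+y-1}\sin((y-x)\vartheta)\,d\vartheta\,du .$$
This equals
$$\frac{4r^{x+y}}{x(x+y)}+\frac{8r^{x+y}}{(x+y)(y-x)}=\Omega^-_{jk}(r).$$
In particular, all of $\mathcal D_2$ contributes $\Omega_{jk}$.

A quadratic with exactly one inner root has real roots. The region $|u'|<r<|u|$ contributes zero, because $u'^{\,y-1}$ is odd. The region $|u|<r<|u'|$ contributes $4r^x(1-r^y)/(xy)$. Adding this to $\Omega^-_{jk}(r)$ gives $\Omega^+_{jk}(r)$.

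Thus $[\omega_{2j,2k-1}]=\Omega-(1-s)\Omega^\pm(r)$. Dividing (A.1) by its value at $s=1$ proves the lemma. ◇

We next symmetrize these determinants. Let
$$R(u)=\frac{\prod_{j=0}^{m-1}(u-x_j)}{\prod_{k=1}^m(u-y_k)}=1+\sum_{k=1}^m\frac{\beta_k}{u-y_k},\qquad \frac{R(u)}u=\sum_{k=0}^m\frac{\tilde\beta_k}{u-y_k},$$
and put $\alpha_j=-1/R'(x_j)$. Evaluating the products gives, for $k\ge1$,
$$\alpha_j=2(m-j)\eta_j\eta_{m-j},\quad \beta_k=2k\eta_k\eta_{m-k},\quad \tilde\beta_k=\frac{\beta_k}{y_k}=\gamma_k\eta_{m-k},\quad \tilde\beta_0=\gamma_0\eta_{m+n}. \tag{A.2}$$
All these numbers are positive. Both $R(u)$ and $R(u)/u$ vanish at every $x_j$. Their divided differences and values at these points give
$$\sum_{k=1}^m\frac{\beta_k}{(y_k-x_i)(y_k-x_j)}=\frac{\delta_{ij}}{\alpha_j},\qquad \sum_{k=0}^m\frac{\tilde\beta_k}{(y_k-x_i)(y_k-x_j)}=\frac{\delta_{ij}}{x_j\alpha_j}, \tag{A.3}$$
$$\sum_{k=0}^m\frac{\tilde\beta_k}{y_k-x_j}=0. \tag{A.4}$$
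By (A.3), the matrices
$$O^-_{jk}=\frac{\sqrt{\alpha_j\beta_k}}{y_k-x_j}\quad(1\le k\le m),\qquad O^+_{jk}=\frac{\sqrt{x_j\alpha_j\tilde\beta_k}}{y_k-x_j}\quad(0\le k\le m)$$
have orthonormal rows. Put $L^\pm_{jk}=r^{(x_j+y_k)/2}O^\pm_{jk}$.

**Lemma A.3.** *For $0\le s\le1$, we have $\mathbb E\,s^{N^\pm}=\det\big(I-(1-s)L^\pm(L^\pm)^T\big)$.*

*Proof.* Let $H_{ki}=\beta_k/(4(y_k-x_i))$ for $1\le k\le m$ and $0\le i<m$. Then
$$(\Omega^-(r)H)_{ji}=\frac{r^{x_j}}{x_j}\sum_{k=1}^m\frac{\beta_kr^{y_k}}{(y_k-x_j)(y_k-x_i)},$$
$$(\Omega^+(r)H)_{ji}=r^{x_j}\sum_{k=0}^m\frac{\tilde\beta_kr^{y_k}}{(y_k-x_j)(y_k-x_i)}.$$
In the second formula, (A.4) produces the term $k=0$.

At $r=1$, (A.3) gives $\Omega H=\operatorname{diag}(1/(x_j\alpha_j))$. The ratio in Lemma A.2 is therefore
$$\det\big(I-(1-s)\operatorname{diag}(x_j\alpha_j)\,\Omega^\pm(r)H\big).$$
A diagonal similarity transforms $\operatorname{diag}(x_j\alpha_j)\,\Omega^\pm(r)H$ into $L^\pm(L^\pm)^T$. ◇

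Finally, extend $L^\pm$ by zeros and let $m\to\infty$. By (A.2) and the identity $2k\eta_k=(2k-1)\eta_{k-1}$,
$$L^+_{jk}\to(L_n)_{jk},\qquad L^-_{jk}\to-r^{2n+1}(L_0)_{k-1,\,j}.$$
Since $|O^\pm_{jk}|\le1$, the entries are dominated by the square summable array $r^{(x_j+y_k)/2}$. So $L^\pm$ converges in Hilbert–Schmidt norm, $L^\pm(L^\pm)^T$ converges in trace norm, and the determinants converge.

Lemmas A.1 and A.3 now give (6) and (7), because $L_0^TL_0$ and $K_0$ have the same nonzero eigenvalues. Also $\|L^+\|^2\le r^{x_0}$, so the eigenvalues of $K_n$ lie in $[0,r^{2n+1}]$. Each factor $1-\mu+\mu s$ of the determinants is thus the generating function of a Bernoulli variable. ∎

### Proof of Corollary 3.1

We show that, for every integer $l\ge1$,
$$\sum_{j\ge0}\lambda^{lx_j}\le\operatorname{tr}K_n^l\le\sum_{j\ge0}\lambda^{l(x_j+y_j)/2}. \tag{A.5}$$
Then (8) follows from $-\log\det(I-K_n)=\sum_l\operatorname{tr}K_n^l/l$.

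Fix $m$ and write $K=L^+(L^+)^T$. For each $j$, the numbers $(O^+_{jk})^2$ sum to 1, and (A.4) gives $\sum_k(O^+_{jk})^2y_k=x_j$. By Jensen's inequality,
$$K_{jj}=r^{x_j}\sum_k(O^+_{jk})^2r^{y_k}\ge\lambda^{x_j}.$$
Since $(K^l)_{jj}\ge(K_{jj})^l$, we obtain $\operatorname{tr}K^l\ge\sum_{j<m}\lambda^{lx_j}$.

For the upper bound, we use Horn's inequality [20, Section 3.3]: the decreasingly ordered singular values satisfy $\sum_js_j(XY)^p\le\sum_js_j(X)^ps_j(Y)^p$ for $p>0$. Take $p=2l$, $X=\operatorname{diag}(r^{x_j/2})$ and $Y=O^+\operatorname{diag}(r^{y_k/2})$. Since $\|O^+\|=1$, this gives $\operatorname{tr}K^l\le\sum_jr^{l(x_j+y_j)}$. Letting $m\to\infty$ proves (A.5). ∎

### Proof of Proposition 3.1

Let $\psi_i$ be the orthonormal Hermite polynomials, so that $\mathcal M\psi_i=r^i\psi_i$. The operator $\mathcal S$ exchanges even and odd functions. Integrating the Hermite equation by parts on $(0,\infty)$ gives
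$$\langle\psi_{2j+1},\mathcal S\psi_{2k}\rangle=\sqrt{\frac2\pi}\;\frac{\psi_{2j+1}'(0)\,\psi_{2k}(0)}{2j+1-2k}.$$
Here $\psi_{2k}(0)=(-1)^k\sqrt{\eta_k}$ and $\psi'_{2j+1}(0)=(-1)^j\sqrt{(2j+1)\eta_j}$.

After changing the signs of some basis vectors, $\mathcal M^{1/2}\mathcal S\mathcal M^{1/2}$ therefore has the block form
$$\begin{bmatrix}0&L_0\\L_0^T&0\end{bmatrix}.$$
This gives the eigenvalues. Since $\mathcal M$ is of trace class, $\det(I-\mathcal S\mathcal M)=\prod_i(1-\mu_{0,i})=h_0$. ∎

### Proof of Theorem 4.1 and Proposition 5.1

The model (13) satisfies
$$g(t+1)=\rho r\,g(t)+\sqrt{1-\rho^2}\,b(t+1)w(t+1).$$
For $Q=c/(1-\rho^2)$ we have $\operatorname{Var}g(0)=c$, and this recursion gives the covariance (1). For any $Q$, it gives
$$(1-\rho r/z)\,G(z)=\sqrt{c(1-\rho^2)}\;f(r/z),\qquad \xi=w(0)+\rho x(0)/\sqrt c .$$
The factor $1-\rho r/z$ does not vanish in $|z|\ge1$. So $N$ is the number of inner zeros of $f$.

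The variance of $\xi$ is $1/(1-\tilde\rho^2)$, where $\tilde\rho^2=\rho^2Q/(c+\rho^2Q)$. For the DC kernel, $\tilde\rho^2=\rho^2$. Thus Proposition 5.1 follows from Theorem 4.1.

For the DC kernel, the density of $\xi$ relative to the standard Gaussian is
$$\sqrt{1-\rho^2}\,e^{\rho^2x^2/2}=\sum_{n\ge0}\pi_n\frac{x^{2n}}{(2n-1)!!}.$$
Comparing with (4) proves the mixture formula and (11).

For the mean, note that $N$ is odd exactly when $f(r)f(-r)<0$. This says that, at $\zeta=r$, the odd part of $f$ exceeds the even part in absolute value. The two parts are independent centered Gaussians, with variances $\lambda/(1-\lambda^2)$ and $\theta^{-2}/(1-\lambda^2)$. Hence
$$\mathbb P(N\text{ is odd})=\frac2\pi\arctan(\theta r).$$
For $\rho=0$, this probability also equals $\mathbb E_0\lceil N/2\rceil-\mathbb E_0\lfloor N/2\rfloor=(1-\lambda)\operatorname{tr}K_0$. Therefore
$$\operatorname{tr}K_0=\frac{2\arctan r}{\pi(1-\lambda)}. \tag{A.6}$$
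Finally, $\sum_n\pi_n\lambda^{2n}=\theta$, so (7) gives $\mathbb E\lfloor N/2\rfloor=\theta\lambda\operatorname{tr}K_0$. Substituting into $\mathbb EN=2\,\mathbb E\lfloor N/2\rfloor+\mathbb P(N\text{ is odd})$ gives (12). ∎

### Proof of Proposition 4.1

We may take $c=1$. Let $\mathsf W$ be a standard Brownian motion, and put $X(u)=\int_0^u\mathsf W$ and $u_t=e^{-\beta t}$. Then $g(t)=X(u_t)$ has covariance (2). Define
$$V(u)=\mathsf W(u)-\frac{2X(u)}u,\qquad Y=\int_0^1|V(u)|\,du .$$
Since $(X(u)/u^2)'=V(u)/u^2$, for $t\ge1$ we have
$$|g(t)-e^{-2\beta}g(t-1)|=u_t^2\Big|\int_{u_t}^{u_{t-1}}\frac{V(u)}{u^2}\,du\Big|\le\int_{u_t}^{u_{t-1}}|V(u)|\,du .$$
So $|(1-e^{-2\beta}/z)G(z)|\ge|X(1)|-Y$ for $|z|\ge1$. Thus $G$ is minimum phase whenever $|X(1)|>Y$.

Adding a multiple of $u$ to $\mathsf W(u)$ leaves $V$ unchanged. Hence $Y$ is a function of the bridge $\mathsf W(u)-u\mathsf W(1)$, which is independent of $\mathsf W(1)$. Given the bridge, $X(1)$ is Gaussian with variance $1/4$. A Gaussian of fixed variance gives the most mass to $[-Y,Y]$ when it is centered. Since $\bar\Phi$ is convex on $[0,\infty)$,
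$$\mathbb P(|X(1)|>Y)\ge\mathbb E\,2\bar\Phi(2Y)\ge2\bar\Phi(2\,\mathbb EY).$$
Finally, $\operatorname{Var}V(u)=u-2u+\tfrac43u=u/3$, so $\mathbb EY=\tfrac23\sqrt{2/(3\pi)}$. ∎

### Proof of Proposition 5.2

The model $G^0$ has no pole in $|z|\ge1$, so $N_\Delta$ counts the zeros of $1+G_\Delta$ in $|z|>1$. We have $1+G_\Delta(z)=\sigma f(r/z)$ with $\xi=1/\sigma+w(0)$.

Multiplying $f$ by an independent random sign preserves its zeros. It produces a series of the form (3) whose constant term has the following density relative to the standard Gaussian:
$$e^{-1/(2\sigma^2)}\cosh(x/\sigma)=\sum_{n\ge0}e^{-1/(2\sigma^2)}\frac{(2\sigma^2)^{-n}}{n!}\cdot\frac{x^{2n}}{(2n-1)!!}.$$
Comparing with (4) gives the result. ∎

### Proof of Theorem 6.1

*Part (a).* Let $\nu$ be the mixing index, with law (10). For $s\ge0$,
$$\mathbb E\,e^{-2s\varepsilon\nu}=\sqrt{\frac{1-\lambda^a}{1-\lambda^{a+2s}}}\to(1+2s/a)^{-1/2}.$$
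Hence $2\varepsilon\nu\Rightarrow Z^2/a$.

Given $\nu$, by (7), $\lfloor N/2\rfloor$ has mean $\lambda^{2\nu+1}\operatorname{tr}K_0$ and variance at most $\operatorname{tr}K_0$. By (A.6), $\operatorname{tr}K_0\sim1/(2\varepsilon)$. Chebyshev's inequality gives $\varepsilon N-e^{-2\varepsilon\nu}\to0$ in probability, which proves (a).

*Part (b).* Put $u_n=\lambda^{2n}/(2\varepsilon)$ and $\ell=\log(1/\varepsilon)$. Note that $\sum_j\lambda^{2n+2j+1}=u_n\varepsilon/\sinh\varepsilon$. Taking logarithms in (8) shows that, for small $\varepsilon$ and any fixed $U$,
$$h_n\le e^{-u_n/2}\ \text{ for all }n,\qquad h_n=e^{-u_n}(1+o(1))\ \text{ uniformly for }u_n\le U. \tag{A.7}$$
By (11),
$$\mathbb P(N=0)=\sqrt{1-\lambda^a}\,(2\varepsilon)^{a/2}\sum_n\eta_nu_n^{a/2}h_n .$$
The indices with $u_n>\varepsilon^{-1/2}$ contribute at most $\exp(-\varepsilon^{-1/2}/2)$ to this probability, which is negligible.

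For the other indices, $2\varepsilon n=\ell-\log(2u_n)\ge\ell/2-\log2$, so $\eta_n=O(\sqrt{\varepsilon/\ell})$. When $\log u_n$ stays bounded, $\eta_n\sim\sqrt{2\varepsilon/(\pi\ell)}$ uniformly.

The points $\log u_n$ have spacing $2\varepsilon$. After normalization, the sum is thus a Riemann sum in $\log u$, dominated by a multiple of $u^{a/2}e^{-u/2}$. It follows that
$$\mathbb P(N=0)\sim\sqrt{a\varepsilon}\,(2\varepsilon)^{a/2}\sqrt{\frac{2\varepsilon}{\pi\ell}}\;\frac1{2\varepsilon}\int_0^\infty u^{a/2-1}e^{-u}\,du ,$$
which is the stated formula. ∎

### Proof of Theorem 6.2

Put $d_k(\varepsilon)=\operatorname{tr}K_0^k-\sum_{j\ge0}\lambda^{k(2j+1)}$. This is nonnegative by (A.5), and
$$h_0=\prod_{j\ge0}(1-\lambda^{2j+1})\;\exp\Big(-\sum_{k\ge1}\frac{d_k(\varepsilon)}k\Big).$$
The classical estimate $\prod_{j\ge1}(1-e^{-j\varepsilon})\sim\sqrt{2\pi/\varepsilon}\,e^{-\pi^2/(6\varepsilon)}$ shows that the product is asymptotic to $\sqrt2\,e^{-\pi^2/(12\varepsilon)}$.

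By dominated convergence, it now suffices to prove that $d_k(\varepsilon)\le Ck^{-1/8}$ for an absolute constant $C$, and that $d_k(\varepsilon)\to d_k$ for each $k$.

*Step 1: traces as path integrals.* Multiplication by the square root of the Gaussian density commutes with $\mathcal S$. It turns $\mathcal M$ into $e^{-\varepsilon\mathcal H/2}$, where $\mathcal H=-\partial_x^2+x^2/4-1/2$.

Let $T=k\varepsilon$ and let $B$ be a standard Brownian bridge on $[0,1]$. For a bounded functional $F$ of a path $X$, put
$$\Lambda(F)=\frac{e^{T/2}}{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\Big[F(x+B)\exp\Big(-\frac{T^2}2\int_0^1(x+B(u))^2du\Big)\Big]dx .$$
Let $t_i=i/(2k)$ for $1\le i\le2k$, and let $\mathcal P$ be multiplication by $\mathbf 1\{x>0\}$. The Feynman–Kac formula and Brownian scaling give
$$\Lambda\Big(\prod_i\operatorname{sgn}X(t_i)\Big)=\operatorname{tr}(\mathcal S\mathcal M)^{2k}=2\operatorname{tr}K_0^k, \tag{A.8}$$
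$$\Lambda\big(\mathbf 1\{\min_iX(t_i)>0\}\big)=\operatorname{tr}(\mathcal P\mathcal M)^{2k}\ge\operatorname{tr}K_0^k, \tag{A.9}$$
$$\Lambda\big(\mathbf 1\{\min X>0\}\big)=\sum_{j\ge0}\lambda^{k(2j+1)}. \tag{A.10}$$
In (A.8) we used Proposition 3.1. The inequality in (A.9) holds because $\mathcal S\le\mathcal P$: by the min–max principle, the positive eigenvalues $\sqrt{\mu_{0,i}}$ of $\mathcal M^{1/2}\mathcal S\mathcal M^{1/2}$ are bounded by those of $\mathcal M^{1/2}\mathcal P\mathcal M^{1/2}$. For (A.10), the Dirichlet eigenvalues of $\mathcal H$ on $(0,\infty)$ are $1,3,5,\dots$.

*Step 2: the uniform bound.* The $1/4$-Hölder norm of $B$ has finite mean. So (A.9) and (A.10) give
$$d_k(\varepsilon)\le\frac{e^{T/2}}{\sqrt{2\pi}}\,\mathbb E\big[\min_iB(t_i)-\min B\big]\le C'e^{T/2}k^{-1/4}.$$
This suffices for $T\le1$. For $T\ge1$, (A.5) also gives
$$d_k(\varepsilon)\le\operatorname{tr}K_0^k\le\frac{e^{-T/2}}{1-e^{-2T}}\le2e^{-T/2}.$$
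The geometric mean of the two bounds is at most $Ck^{-1/8}$.

*Step 3: the limit.* By (A.8), (A.10) and symmetry,
$$2d_k(\varepsilon)=\Lambda\Big(\prod_i\operatorname{sgn}X(t_i)-\mathbf 1\{X\text{ has no zero}\}\Big).$$
Let $B_{(1)}<\dots<B_{(2k)}$ be the ordered values $B(t_i)$. For $X=x+B$, the functional vanishes unless $-x$ lies in the range of $B$. Within that range, it equals $-1$ on the intervals $(B_{(2j-1)},B_{(2j)})$ and $+1$ almost everywhere else. Letting $\varepsilon\to0$ with $k$ fixed, dominated convergence gives
$$2d_k(\varepsilon)\to\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\max B-\min B-2\sum_{j=1}^k\big(B_{(2j)}-B_{(2j-1)}\big)\Big]. \tag{A.11}$$
The mean range of $B$ is $\sqrt{\pi/2}$.

For the spacings, we use the following known identity. If $0=S_0,S_1,\dots,S_p$ has integrable exchangeable increments, then its $(i+1)$th smallest value has mean
$$\sum_{l=1}^i\frac{\mathbb E\max\{S_l,0\}}l-\sum_{l=1}^{p-i}\frac{\mathbb E\max\{-S_l,0\}}l .$$
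This combines Wendel's decomposition of order statistics [21], in its exchangeable form [22], with Kac's formula for the mean maximum [23].

Apply it to $S_l=B(l/2k)$ with $p=2k-1$. Since $B(0)=B(1)$, these are the same values as the $B(t_i)$. Since $\operatorname{Var}S_l=l(2k-l)/(2k)^2$, we obtain
$$\mathbb E\big(B_{(i+1)}-B_{(i)}\big)=\frac1{\sqrt{2\pi\,i(2k-i)}}.$$
The limit in (A.11) is therefore $2d_k$. ∎

### Proof of Proposition 6.1

By Proposition 5.2, $\mathbb P(N_\Delta=0)=\mathbb E\,h_\nu$, where $\nu$ is Poisson with mean $1/(2\sigma^2)$. The variable $2\varepsilon\nu$ has mean
$$\frac{\varepsilon}{(1-\lambda)v}=\log(1/\varepsilon)+\tau+o(1)$$
and variance $O(\varepsilon\log(1/\varepsilon))$. Hence $u_\nu=e^{-2\varepsilon\nu}/(2\varepsilon)$ tends to $e^{-\tau}/2$ in probability. The result follows from (A.7) and bounded convergence. ∎
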